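# Markov approximation of an isotropic Gaussian field with a range-free neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of a stationary Gaussian field on $\mathbb Z^2$ by a stationary Gaussian Markov random field (GMRF) whose neighborhood is a disc of radius $r$. Numerical studies have long suggested that $r$ can be much smaller than the range of the field. We prove that it need not depend on the field at all. Every isotropic correlation function that vanishes at infinity is matched, at all lags, within a fixed negative power of $r$. Up to logarithmic factors, the worst-case error is $1/r$ over the correlations that are valid in dimension five, and $r^{-2\kappa-1}$ over the Matérn correlations of non-integer smoothness $\kappa$. We also show that correlation and prediction compete. At long range, a correlation error $\varepsilon$ together with a relative prediction loss $\eta$ requires a radius of order $\varepsilon^{-1/(2\kappa+1)}\eta^{-1/(2\kappa+4)}$, and this is sufficient up to a logarithmic factor.

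**Keywords:** Gaussian field, Gaussian Markov random field, Matérn correlation, kriging, rate of approximation.

## 1 Introduction

Let $X$ be a centered stationary Gaussian field on $\mathbb Z^2$ with an isotropic correlation function $\rho$. In spatial statistics, $X$ is often replaced by a GMRF, because a sparse precision matrix makes simulation and prediction cheap [14]. The saving is real only if the neighborhood is small, whereas the range of $\rho$ may cover hundreds of nodes. We ask how large the neighborhood has to be.

This question has mainly been studied numerically. Besag and Kooperberg [2] match the covariances inside the neighborhood. Rue and Tjelmeland [15] observe that such fits can be poor at larger lags. By fitting the whole correlation function instead, they reproduce the usual geostatistical models remarkably well with $5\times5$ neighborhoods. Cressie and Verzelen [6] and Song *et al.* [18] consider criteria based on conditional means.

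The same question underlies the neighborhood selection procedure of Verzelen [20, 21]. When $X$ is not Markov, the risk of that procedure is governed by the rate of approximation by GMRFs, measured by a prediction loss. As pointed out in [21], Sect. 6.2, this is not the criterion of Rue and Tjelmeland. It is not clear that one GMRF can be good in both senses.

Explicit constructions exist for particular models. In the plane, a Matérn field is Markov exactly when its smoothness $\kappa$ is an integer [13], and Lindgren *et al.* [9] give lattice approximations in that case. For other values of $\kappa$, Roininen *et al.* [12] truncate a Taylor expansion of the reciprocal spectral density. Bolin and Kirchner [3] obtain fast convergence through rational approximation, but the resulting field is a transform of a latent GMRF and is not itself Markov. To our knowledge, neither a bound valid for all isotropic correlations nor an optimal rate in the size of the neighborhood was known.

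We obtain three results.

- Every isotropic correlation that vanishes at infinity is approximated at all lags, at a polynomial rate in $r$ that does not depend on its range or its shape.
- We find the optimal exponent for a class that contains most models in use, and for each Matérn model with non-integer $\kappa$. For the exponential correlation, the error is of the order of the inverse of the number of neighbors.
- We find the trade-off between the correlation error and the prediction loss. In particular, the GMRFs that predict best do not reproduce the correlation at long range.

Section 2 defines the two criteria. Section 3 deals with the correlation function and Section 4 with the trade-off. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

We write $\mathbb T=[-\pi,\pi]^2$ and $\langle g\rangle=(2\pi)^{-2}\int_{\mathbb T}g$. The Euclidean norm is $|\cdot|$, and $B_R$ is the disc of radius $R$ centered at the origin. For correlation functions, $\|\cdot\|_\infty$ is the supremum over all lags in $\mathbb Z^2$. The positive constants $C$ and $c$ may change from line to line. They depend only on $\kappa$, and they are universal when no Matérn model is involved.

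## 2 Markov approximation on the plane

### 2.1 GMRFs on $\mathbb Z^2$

A trigonometric polynomial has *radius* $r$ if its frequencies lie in $B_r$. For an integer $r\ge1$, let $\mathcal A_r$ be the set of even, strictly positive trigonometric polynomials of radius $r$.

For $a\in\mathcal A_r$, the Gaussian field with spectral density $1/a$ is a GMRF with neighborhood $\{\tau\in\mathbb Z^2:0<|\tau|\le r\}$. Write $a/\langle a\rangle=1-\sum_\tau\theta[\tau]\cos(\tau\cdot\omega)$. Then the conditional mean at the origin has coefficients $\theta[\tau]$, and the conditional variance is $1/\langle a\rangle$. These $\theta$ form the valid parameter set of [21], Sect. 5. The correlation function of the GMRF and the best approximation error are

$$\rho_a(\tau)=\frac{\langle\cos(\tau\cdot\omega)/a\rangle}{\langle1/a\rangle},\qquad E_r(\rho)=\inf_{a\in\mathcal A_r}\|\rho_a-\rho\|_\infty .$$

### 2.2 Isotropic fields and prediction loss

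Let $\Omega_\nu(|x|)$ be the Fourier transform of the uniform distribution on the unit sphere of $\mathbb R^\nu$. Thus $\Omega_2$ is the Bessel function $J_0$.

**Definition 2.1.** For $\nu\ge2$, the class $\Phi_\nu$ consists of the functions

$$\rho(\tau)=w\,\mathbf 1_{\tau=0}+\int_{(0,\infty)}\Omega_\nu(s|\tau|)\,F(ds),\qquad\tau\in\mathbb Z^2,$$

where $w\in[0,1]$ is a nugget and $F$ is a positive measure of mass $1-w$.

By the theorems of Schoenberg [16] and Crum [7], these are the restrictions to $\mathbb Z^2$ of the measurable isotropic correlations on $\mathbb R^\nu$ that vanish at infinity. Vanishing at infinity is necessary for approximation, since every $\rho_a$ has this property. The circular model belongs to $\Phi_2$ and the spherical model to $\Phi_3$. The Matérn, powered exponential and Cauchy models belong to every $\Phi_\nu$, and so do their mixtures, with or without a nugget.

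The Matérn correlation of smoothness $\kappa>0$ and range $L>0$ is

$$\rho_{\kappa,L}(\tau)=\frac{(|\tau|/L)^\kappa\,\mathcal K_\kappa(|\tau|/L)}{2^{\kappa-1}\Gamma(\kappa)},$$

where $\mathcal K_\kappa$ is the modified Bessel function. Its spectral density on $\mathbb T$ is

$$f_L(\omega)=\sum_{j\in\mathbb Z^2}g_L(|\omega+2\pi j|^2),\qquad g_L(x)=\frac{4\pi\kappa L^2}{(1+L^2x)^{\kappa+1}}.$$

Kriging $X[0]$ from all the other nodes has mean squared error $\sigma^2=1/\langle1/f_L\rangle$. The predictor $\sum_\tau\theta[\tau]X[\tau]$ associated with $a$ has error $\langle a^2f_L\rangle/\langle a\rangle^2$. We write this error as $\sigma^2(1+\ell(a))$, so that $\ell(a)$ is the prediction loss of [20, 21] divided by $\sigma^2$. With $a_L^*=\sigma^2/f_L$,

$$\ell(a)=\Big\langle\frac{(a/\langle a\rangle-a_L^*)^2}{a_L^*}\Big\rangle.\tag{1}$$

## 3 Approximation of the correlation function

**Theorem 3.1.** *For every $\nu\in\{2,3,4,5\}$, every $\rho\in\Phi_\nu$ and every $r\ge3$,*

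$$E_r(\rho)\le C(\log r)^C\Big[\frac1r+\frac{F(1,\infty)}{r^{(\nu-1)/4}}\Big],$$

*where $C$ is a universal constant.*

Up to logarithmic factors, the error is therefore at most $r^{-1/4}$ on the whole of $\Phi_2$, and at most $1/r$ on $\Phi_5$. The second term only involves frequencies that are high relative to the lattice spacing. It vanishes when the range of a fixed model tends to infinity.

The rate $1/r$ cannot be improved, even for the exponential model with a nugget.

**Proposition 3.2.** *Let $0<w<1$ and $\rho_L(\tau)=w\mathbf 1_{\tau=0}+(1-w)e^{-|\tau|/L}$. Then, for every $r\ge1$,*

$$\liminf_{L\to\infty}E_r(\rho_L)\ge\min(1-w,\ cw/r).$$

Theorem 3.1 has no analogue for time series. On $\mathbb Z$, the proof of Proposition 3.2 gives the lower bound $\min(w,1-w)$ for autoregressions of any fixed order.

Without a nugget, Matérn correlations are approximated faster.

**Theorem 3.3.** *For every $\kappa>0$ and $r\ge3$,*

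$$\sup_{L>0}E_r(\rho_{\kappa,L})\le C(\log r)^C\,r^{-2\kappa-1}.$$

*If $\kappa$ is not an integer, then for every $r\ge1$,*

$$\liminf_{L\to\infty}E_r(\rho_{\kappa,L})\ge c\,r^{-2\kappa-1}.$$

*For the spectral error $\inf_{a\in\mathcal A_r}\langle|1/a-f_L|\rangle$, both bounds hold with $r^{-2\kappa}$ in place of $r^{-2\kappa-1}$.*

Two comments are in order.

- The lower bound holds for all stationary GMRFs of radius $r$, isotropic or not. Integer values of $\kappa$ must be excluded, since the construction of [9] then has a vanishing error as $L\to\infty$, with $r=\kappa+1$.
- The correlation is approximated one power of $r$ faster than the spectral density. Our GMRFs follow the spectral density only at low frequencies. They put the remaining mass on about $r$ thin concentric ridges. The covariance of each ridge decays because the ridge is curved, and the contributions of different ridges partly cancel.

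## 4 Correlation versus prediction

We say that the radius $r$ *achieves* $(\varepsilon,\eta)$ at range $L$ if some $a\in\mathcal A_r$ satisfies both $\|\rho_a-\rho_{\kappa,L}\|_\infty\le\varepsilon$ and $\ell(a)\le\eta$.

**Theorem 4.1.** *Assume that $\kappa$ is not an integer. There is $\varepsilon_0>0$, depending only on $\kappa$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

*(i) If $0<\eta\le1$ and*
$$r\ge C\big(\log(1/\varepsilon)\big)^C\,\varepsilon^{-1/(2\kappa+1)}\,\eta^{-1/(2\kappa+4)},$$
*then $r$ achieves $(\varepsilon,\eta)$ at every sufficiently large range.*

*(ii) If $\eta>0$ and $r$ achieves $(\varepsilon,\eta)$ at arbitrarily large ranges, then*
$$r\ge c\,\varepsilon^{-1/(2\kappa+1)}\,\eta^{-1/(2\kappa+4)}.$$

A bounded neighborhood can thus satisfy both criteria, but the two costs multiply. For the exponential correlation, the required radius is about $\varepsilon^{-1/2}\eta^{-1/5}$.

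**Corollary 4.2.** *Assume that $\kappa$ is not an integer. There is $\varepsilon_1>0$, depending only on $\kappa$, such that the following holds for every fixed $r$ and every family $(a_L)$ in $\mathcal A_r$.*

*(i) If $\ell(a_L)\le2\inf_{\mathcal A_r}\ell$ for all $L$, then $\liminf_{L\to\infty}\|\rho_{a_L}-\rho_{\kappa,L}\|_\infty\ge\varepsilon_1$.*

*(ii) If $\|\rho_{a_L}-\rho_{\kappa,L}\|_\infty\le\varepsilon_1$ for all $L$, then the conditional variance of the GMRF, scaled to unit marginal variance, is $o(\sigma^2)$ as $L\to\infty$.*

Conditional least squares aims at a minimizer of $\ell$. By (i), this target misses the correlation function at long range, by an amount that does not decrease with $r$. By (ii), a GMRF that does match the correlation understates the kriging variance by an unbounded factor.

## 5 Discussion

The observation of Rue and Tjelmeland is an instance of a general property of isotropic fields in the plane: the neighborhood can be chosen from the desired accuracy alone. The lower bounds give the price of asking that the approximating field be itself stationary and Markov. For non-integer $\kappa$, convergence cannot be faster than polynomial uniformly in the range. Faster methods have to leave this class, as the latent construction of [3] does.

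Several points remain open. We do not know the optimal uniform exponent on $\Phi_2$, $\Phi_3$ or $\Phi_4$; on $\Phi_2$ it lies between $1/4$ and $1$. The logarithmic factors have not been optimized, and the constants say nothing useful about a $5\times5$ neighborhood. Theorem 4.1 concerns long ranges only. Finally, the GMRFs with ridges are extremely ill-conditioned. They establish what is possible, and are not proposed as a fitting method.

## 6 Proofs

We identify a function $g$ on $\mathbb T$ with the measure $g\,d\omega/(2\pi)^2$. For a signed measure $\mu$, let $\|\mu\|_*=\sup_{\tau\in\mathbb Z^2}|\widehat\mu(\tau)|$. This norm is bounded by the total variation. Let $\|g\|_A=\sum_\tau|\widehat g(\tau)|$. Then

$$\|g\mu\|_*\le\|g\|_A\|\mu\|_*,\qquad\|g\|_A\le C\|g\|_{C^2}.$$

If $\mu$ is the spectral measure of $\rho$, then $\|\rho_a-\rho\|_\infty\le2\|1/a-\mu\|_*$. Hence $a$ need not be normalized.

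In the upper bounds, $n$ is a large integer, and

$$k=\lceil\log^2n\rceil,\qquad\zeta=\exp(-\log^3n).$$

We write $x\lesssim y$ for $x\le C(\log n)^Cy$. A quantity is *negligible* if it is at most $\exp(-c\log^2n)$ in absolute value. We construct polynomials of radius $\lesssim n$. Theorems 3.1 and 3.3 follow by taking $n$ of order $r/(\log r)^C$, bounded values of $r$ being absorbed in the constants.

We use van der Corput's lemma ([19], Ch. VIII). On an interval, $|\int e^{i\phi}\psi|\le C\lambda^{-1/2}(\|\psi\|_\infty+\|\psi'\|_1)$ if $|\phi''|\ge\lambda$. The same bound holds with $\lambda^{-1}$ if $\phi'$ is monotone and $|\phi'|\ge\lambda$. The classical theorems of Jackson, Bernstein, Chebyshev and Remez can be found in [4, 8].

### 6.1 Proof of Theorem 3.1

We need a trigonometric substitute for $|\omega|^2$. Let $v$ be the even trigonometric polynomial of degree $k$ defined by

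$$v(0)=0,\qquad v''(x)=2-\gamma_k\sin^{2k}(x/2),\qquad\gamma_k=2\cdot4^k\Big/\binom{2k}{k}\in[4,4\sqrt k].$$

The constant $\gamma_k$ gives $v''$ mean zero. The function $v''$ decreases on $[0,\pi]$ and is at least $1$ on $[0,1]$. Since $v'$ is concave on $[0,\pi]$ and vanishes at both ends,

$$c\min(x,\pi-x)\le v'(x)\le2x,\qquad0\le x\le\pi.\tag{2}$$

Put $u(\omega)=v(\omega_1)+v(\omega_2)$ and $U=2v(\pi)$. Then $u$ has radius $k$, it satisfies $c|\omega|^2\le u\le|\omega|^2$ on $\mathbb T$, and its critical values are $0$, $U/2$ and $U$. For a regular value $\lambda$, let $\sigma_\lambda$ be arc length on $\{u=\lambda\}$ divided by $(2\pi)^2|\nabla u|$. By the coarea formula, $g(u)=\int g(\lambda)\sigma_\lambda\,d\lambda$.

A level $\lambda$ is *stable* if, whenever $|\lambda'/\lambda-1|\le\zeta$, the value $\lambda'$ is regular, $\sigma_{\lambda'}$ has mass at most $n$, and $\|\sigma_{\lambda'}-\sigma_\lambda\|_*$ is negligible.

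Given at most $2n$ stable levels, we can increase each by a relative amount $O(n\zeta^2)$ so that $|\lambda_i/\lambda_j-1|\ge\zeta^2$ for $i\ne j$. This changes each $\sigma_{\lambda_i}$ negligibly in $\|\cdot\|_*$. We call the resulting family *admissible*.

**Lemma 6.1.** *(a) For $0<\lambda\le3$, $\sup_\tau|4\pi\widehat\sigma_\lambda(\tau)-J_0(\sqrt\lambda|\tau|)|$ is negligible. Every $\lambda\in(0,2]$ is stable.*

*(b) Let $G$ be a probability on $(0,\infty)$. There are $s_1,\dots,s_n$, with $s_i$ between the quantiles of orders $(i-1)/n$ and $i/n$, such that*

$$\sup_{t\ge0}\Big|\frac1n\sum_iJ_0(s_it)-\int J_0(st)\,G(ds)\Big|\le\frac{C\log n}n.$$

**Lemma 6.2.** *There are stable levels $\lambda_1,\dots,\lambda_n$ such that $W=(U/n)\sum_i\sigma_{\lambda_i}$ satisfies $\|W-1\|_*\lesssim1/n$.*

**Lemma 6.3.** *Let $(\lambda_i)$ be admissible and $0<w_i\le n^C$. Let $q_i$ be even trigonometric polynomials of radius $\lesssim n$, with $n^{-C}\le q_i\le n^C$. Let $Q$ be a polynomial, nonnegative on $[0,\infty)$, whose zeros there are double zeros at the $\lambda_i$. Define*

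$$Q_i(x)=\frac{Q(x)}{(x-\lambda_i)^2},\qquad b_i=\frac\pi{w_iQ_i(\lambda_i)},\qquad I_i=\{x:|x/\lambda_i-1|\le\zeta^3\}.$$

*Assume that $b_i\le\zeta^4\lambda_i$ and that $Q_i/Q_i(\lambda_i)-1$ is negligible on $I_i$. Then*

$$a=Q(u)+\sum_ib_i^2q_i^2Q_i(u)$$

*is strictly positive. Up to an error that is negligible in $\|\cdot\|_*$,*

$$\frac1a=(1+z)\frac{\mathbf 1\{u\notin\bigcup_iI_i\}}{Q(u)}+\sum_i\frac{w_i}{q_i}\sigma_{\lambda_i},$$

*where the function $z$ is uniformly negligible.*

Finite mixtures of Bessel functions were used for variogram fitting by Shapiro and Botha [17]. The proofs of Lemmas 6.1 and 6.2 rely on stratified sampling, a standard device in discrepancy and approximation theory [1, 11].

**Proof of Theorem 3.1.** Write $\rho=\rho_0+\rho_1$, where $\rho_0$ is the contribution of $s\le1$ in Definition 2.1.

*Low frequencies.* Projecting spheres onto the plane shows that $\rho_0$ is a mixture of functions $J_0(s|\tau|)$ with $0<s\le1$. By Lemma 6.1, its spectral measure is within $C\log n/n$ of a combination of at most $n$ stable $\sigma_{\lambda_i}$ with positive weights.

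*High frequencies.* Put $\beta=(\nu-1)/2\le2$ and $p=F(1,\infty)$. The function $\rho_1$ is positive definite, and $|\rho_1(\tau)|\le Cp|\tau|^{-\beta}$ for $\tau\ne0$. Let $t(\tau)$ be the Fourier coefficients of a nonnegative Jackson kernel of radius $C\sqrt n$, so that $|1-t(\tau)|\le C\min(1,|\tau|^2/n)$. Define

$$\delta=\frac1n+\frac p{n^{\beta/2}},\qquad g(\omega)=\delta+\sum_\tau t(\tau)\rho_1(\tau)\cos(\tau\cdot\omega).$$

Then $\|\widehat g-\rho_1\|_\infty\le C\delta$ and $\delta\le g\le\|g\|_A\lesssim n\delta$. Lemma 6.2 gives $\|gW-g\|_*\lesssim\delta$.

On an interval $[\delta,M\delta]$, the function $1/x$ is approximated by a polynomial of degree $D$ with relative error $Ce^{-cD/\sqrt M}$. Here $M\lesssim n$. Composing with $g$, we obtain a trigonometric polynomial $q$ of radius $\lesssim n$ such that $qg-1$ is negligible. Hence $\|W/q-g\|_*\lesssim\delta$.

*Conclusion.* The spectral measure of $\rho$ is now within $\lesssim\delta$ of a measure $\sum_iw_i\sigma_{\lambda_i}/q_i$, with at most $2n$ levels and $q_i\in\{1,q\}$. We make the levels admissible and apply Lemma 6.3 with $Q=H\prod_i(x-\lambda_i)^2$.

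On $I_i$, we have $Q_i/Q_i(\lambda_i)=1+O(n\zeta)$. As $H\to\infty$, the numbers $b_i$ and the mass of $\mathbf 1\{u\notin\bigcup I_i\}/Q(u)$ tend to zero. For large $H$, the polynomial $a$ therefore satisfies $\|\rho_a-\rho\|_\infty\lesssim\delta$. Its radius is $\lesssim n$. ∎

**Proof of Lemma 6.1.** Let $\phi(y)=J_0(e^y)$. The bounds $|J_0(x)|+|J_0'(x)|\le Cx^{-1/2}$ give

$$|\phi(y)-\phi(y')|\le C\min(e^{-y/2},\,e^{y/2}|y-y'|)\qquad\text{for }|y-y'|\le1.$$

Since $\phi$ is bounded, it follows that

$$|\phi(y)-\phi(y')|^2\le C|y-y'|\qquad\text{for all }y,y'.\tag{3}$$

(a) The number $\epsilon=\max_{[-2,2]}|v''-2|$ is negligible. For $\lambda\le3$, the curve $\{u=\lambda\}$ lies in $[-2,2]^2$. In polar coordinates, it has radius $\sqrt\lambda(1+O(\epsilon))$, and $\sigma_\lambda$ has angular density $(1+O(\epsilon))/(8\pi^2)$. The difference in (a) is thus at most $C\epsilon(1+\sqrt\lambda|\tau|)$.

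After dilation by $\lambda^{-1/2}$, the curve has curvature close to one and carries a uniformly Lipschitz density. By van der Corput's lemma, the difference is also at most $C(1+\sqrt\lambda|\tau|)^{-1/2}$. It is therefore at most $C\epsilon^{1/3}$. Stability follows from (3).

(b) Let $\phi_n$ agree with $\phi$ on $[-2\log n,2\log n]$, and extend it continuously by constants. Then $|\phi_n-\phi|\le C/n$, and $\phi_n$ is $Cn$-Lipschitz. Take $s_i=G^{-1}(V_i)$, with independent $V_i$ uniform on $((i-1)/n,i/n)$. Let $Z(y)$ be the centered version of $\sum_i\phi_n(y+\log s_i)$. It suffices to show that $\sup_y|Z(y)|\le C\log n$ with positive probability.

By (3), the squared lengths of the ranges of the summands add up to at most $C\log n$. Hoeffding's inequality gives $|Z(y)|\le C\log n$ with probability at least $1-n^{-5}$.

Consider the values of $y$ such that $|y+\log G^{-1}(i/n)|\le2\log n$ for some $1\le i<n$. They admit an $n^{-2}$-net of size $Cn^3\log n$. As $Z$ is $Cn^2$-Lipschitz, a union bound handles all of them. For any other $y$, at most one summand is not constant, so $|Z(y)|\le2$. ∎

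**Proof of Lemma 6.2.** Put $\Delta=U/n$. Draw the $\lambda_i$ independently, with $\lambda_i$ uniform on $((i-1)\Delta,i\Delta)$. Then $\mathbb E\widehat W(\tau)=\mathbf 1_{\tau=0}$.

*Step 1: two elementary bounds.* Let $x\in[0,\pi]$ satisfy $|v''(x)|\le1$. Then $x\ge1$ and $1\le\gamma_k\sin^{2k}(x/2)\le3$. Bernoulli's inequality gives $k\cos^2(x/2)\ge1/4$, and we also have $|v'''(x)|\ge k\cos(x/2)$. With (2), this yields

$$|v'''|\ge1/4\quad\text{and}\quad|v'''|\,v'\ge c\qquad\text{on }\{|v''|\le1\}\cap[0,\pi].\tag{4}$$

By (2) again, the image of the uniform distribution under $v$ has density $\lesssim y^{-1/2}+(U/2-y)^{-1/2}$. Convolving this density with itself, we get

$$\sigma_\lambda(\mathbb T)\lesssim1+\big|\log|\lambda-U/2|\big|.\tag{5}$$

*Step 2: the variance.* Let $G_\tau(\lambda)=\widehat\sigma_\lambda(\tau)$, extended by zero outside $(0,U)$. Its Fourier transform in $\lambda$ is $Y_{\tau_1}(t)Y_{\tau_2}(t)$, where

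$$Y_j(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{i(jx-tv(x))}\,dx .$$

Let $t\ge1$, $0<s\le1$ and $v_*=\max v'\ge1$. The set $\{|v''|\ge s\}$ contributes at most $C(ts)^{-1/2}$ to $Y_j(t)$. By (4), its complement consists of two intervals of length at most $8s$, on which $\big||v'|-v_*\big|\le8s^2$.

The choice $s=t^{-1/3}$ gives $|Y_j(t)|\le Ct^{-1/3}$. Next, put $h=\min(1,\big||j|/t-v_*\big|)$ and choose $s=\sqrt h/4$. The two intervals then contribute at most $C\min(\sqrt h,1/(th))$, so that $|Y_j(t)|\le Ct^{-1/2}h^{-1/4}$. Together, these bounds give

$$|Y_j(t)|^4\le\frac C{t^2}+\frac C{t\,(1+\big||j|-v_*t\big|)},\qquad\int_T^{2T}|Y_j|^4\le\frac{C\log(2T)}T\quad(T\ge1),$$

uniformly in $j$. By Plancherel's identity and a dyadic summation,

$$\operatorname{var}\widehat W(\tau)\le\int_0^\Delta\|G_\tau(\cdot+y)-G_\tau\|_2^2\,dy\le C\Delta\int\min(1,\Delta^2t^2)\,|Y_{\tau_1}Y_{\tau_2}|^2\,dt\le\frac{C\log n}{n^2}.$$

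*Step 3: the lags $|\tau|\le1/\zeta$.* With probability tending to one, every $\lambda_i$ is at distance at least $n^{-5}$ from the critical values. We may therefore replace $G_\tau$ by zero within $n^{-5}$ of $U/2$. By (5), this changes the mean and the standard deviation of $\widehat W(\tau)$ by $O(n^{-2})$, and each summand becomes $\lesssim1/n$. Bernstein's inequality and a union bound give $|\widehat W(\tau)-\mathbf 1_{\tau=0}|\lesssim1/n$ for all these lags, with probability tending to one.

*Step 4: large lags and stability.* The level curves have curvature $|N|/|\nabla u|^3$, where

$$N=v''(\omega_1)v'(\omega_2)^2+v''(\omega_2)v'(\omega_1)^2=v'(\omega_1)^2v'(\omega_2)^2\,[\Psi(\omega_1)+\Psi(\omega_2)],\qquad\Psi=\frac{v''}{v'^2}.$$

By (4), $\Psi'=(v'''v'-2v''^2)/v'^3\le-c$ on $(0,\pi)$. Put $s=e^{-k}$. If both coordinates are at distance at least $s^{1/8}$ from $\pi\mathbb Z$, then $|N|\le2s$ implies $|\Psi(\omega_1)+\Psi(\omega_2)|\le C\sqrt s$. Hence $\{|N|\le2s\}$ has area at most $Cs^{1/8}$.

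Let $\chi\in[0,1]$ be a smooth function of $N/s$ that vanishes where $|N|\le s$ and equals one where $|N|\ge2s$. On its support, the curvature and $|\nabla u|$ are at least $e^{-Ck}$. The derivatives of $u$ and $\chi$ up to order three are at most $e^{Ck}$. We cover the support by $e^{Ck}$ small discs and apply van der Corput's lemma in each. This gives

$$|\widehat{\chi\sigma_\lambda}(\tau)|\le e^{Ck}(1+|\tau|)^{-1/2}.$$

Moreover, $\frac d{d\lambda}\int\varphi\,d\sigma_\lambda=\int\operatorname{div}(\varphi\nabla u/|\nabla u|^2)\,d\sigma_\lambda$. Thus $\widehat{\chi\sigma_\lambda}(\tau)$ is Lipschitz in $\lambda$ with constant $e^{Ck}(1+|\tau|)$. The two bounds imply

$$\|\chi\sigma_\lambda-\chi\sigma_{\lambda'}\|_*\le e^{Ck}|\lambda-\lambda'|^{1/3}.$$

Let $m(\lambda)$ be the mass of $(1-\chi)\sigma_\lambda$. Its integral is at most $Cs^{1/8}$. By Markov's inequality, $m(\lambda_i)\le s^{1/16}$ for all $i$, with probability tending to one. The derivative formula shows that $m$ is $e^{Ck}$-Lipschitz at distance at least $n^{-5}/2$ from the critical values.

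Since $e^{Ck}\zeta^{1/3}$ is negligible, all the $\lambda_i$ are stable, and $\widehat W(\tau)$ is negligible for $|\tau|>1/\zeta$. ∎

**Proof of Lemma 6.3.** All the terms of $a$ are nonnegative, and the $i$-th term of the sum is positive where $u=\lambda_i$. Hence $a>0$. Write

$$a=Q(u)\Big[1+\sum_j\frac{b_j^2q_j^2}{(u-\lambda_j)^2}\Big].$$

The $j$-th fraction is at most $n^C\zeta^2$ when $u\notin I_j$. This gives the first term of the statement.

When $u\in I_i$, the polynomial $a$ equals $Q_i(\lambda_i)[(u-\lambda_i)^2+b_i^2q_i^2]$, up to a negligible relative error. By the coarea formula, the reciprocal of this expression on $\{u\in I_i\}$ is the measure

$$\frac{w_i}\pi\int_{|y|\le\zeta^3\lambda_i/b_i}\frac{\sigma_{\lambda_i+b_iy}}{y^2+q_i^2}\,dy .$$

Bernstein's inequality for the derivatives of $q_i$ gives $\|(y^2+q_i^2)^{-1}\|_A\le n^C/(1+y^2)$. By stability, we may replace $\sigma_{\lambda_i+b_iy}$ by $\sigma_{\lambda_i}$ at a negligible cost. Since $\zeta^3\lambda_i/b_i\ge1/\zeta$, we may then extend the integral to $\mathbb R$. The result is $w_i\sigma_{\lambda_i}/q_i$. ∎

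### 6.2 Proof of the upper bounds in Theorem 3.3

From now on, $\alpha=2\kappa+2$. We use the following consequence of Jackson's theorem.

**(J)** Let $1\le J\le L\le\infty$. Let $h$ be even and periodic, with $|\partial^\beta h(\omega)|\le A(L^{-1}+|\omega|)^{\alpha-|\beta|}$ on $\mathbb T\setminus\{0\}$ for $|\beta|\le M=\lceil\alpha\rceil+1$. Then $h$ is uniformly within $CAJ^{-\alpha}$ of an even trigonometric polynomial of radius $J$.

Indeed, removing $B_{1/J}$ with a smooth cutoff changes $h$ by at most $CAJ^{-\alpha}$. What remains has derivatives of order $M$ bounded by $CAJ^{M-\alpha}$.

**Lemma 6.4.** *Let $L\ge2n$. There are polynomials $P_0$ and $P$, positive on $[0,\infty)$, whose degrees are at least $n$ and $\lesssim n$, such that*

$$\langle|1/P_0(u)-g_L(u)|\rangle\le Cn^{-2\kappa},\qquad\|1/P(u)-g_L(u)\|_*\lesssim n^{-2\kappa-1}.$$

*There is also such a polynomial $P$ for which the Fourier transform on $\mathbb R^2$ of $1/P(|\xi|^2)-g_1(|\xi|^2)$ is uniformly $\lesssim n^{-2\kappa-1}$.*

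**Proof of the upper bounds.** Suppose first that $L\le2n$. An imaginary shift of $\omega$ of length at most $c/n$ multiplies each term of $f_L$ by a factor within $1/2$ of one. Hence $1/f_L$ is analytic in this strip, and its Fourier coefficients are at most $2e^{-c|\tau|/n}\max(1/f_L)$. Moreover, $\max f_L/\min f_L\le n^C$. Truncating the Fourier series at radius $nk$ gives $a$ with $af_L-1$ negligible.

Suppose now that $L\ge2n$. Write $f_L=\psi\,g_L(u)$, where

$$\psi=\Big(1+\frac{u-|\omega|^2}{L^{-2}+|\omega|^2}\Big)^{\kappa+1}+(L^{-2}+u)^{\kappa+1}\sum_{j\ne0}(L^{-2}+|\omega+2\pi j|^2)^{-\kappa-1}.$$

We have $c\le\psi\le C$. The function $u-|\omega|^2$ vanishes to order $2k+2$ at the origin, and its derivatives of any fixed order are bounded by a power of $k$. It follows that $\psi-1$ and $1/\psi-1$ satisfy the assumption of (J) with $A\lesssim1$.

Since $\alpha>2$, we get $\|\psi\|_A\lesssim1$. By (J), there is $q$ of radius $n$ with $|q\psi-1|\lesssim n^{-\alpha}$. The polynomial $a=qP(u)$ has radius $\lesssim n$ and satisfies

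$$\|1/a-f_L\|_*\lesssim\|1/P(u)-g_L(u)\|_*+n^{-\alpha}\lesssim n^{-2\kappa-1}.$$

For the spectral error, take $a=qP_0(u)$. ∎

**Proof of Lemma 6.4.** Write $g=g_L$ and set

$$x_0=(n/L)^2\le1/4,\qquad x_1=x_0\Big(1+\frac1{2n}\Big),\qquad x_2=x_0\Big(1+\frac1n\Big).$$

The measure $g(u)$ gives mass $O(n^{-2\kappa})$ to $\{u>x_0\}$, and mass $O(n^{-2\kappa-1})$ to $\{x_0<u\le x_2\}$.

Let $t_N(x)=T_N(2x/x_0-1)$, where $T_N$ is the Chebyshev polynomial of degree $N$. On $[0,x_0]$ we have $|t_N|\le1$. For $\delta>0$, we have $t_N(x_0(1+\delta))\ge\frac12\exp(cN\min(1,\sqrt\delta))$. The zeros of $t_N$ and $t_N'$ lie in $(0,x_0)$, so

$$\frac{xt_N'}{t_N}\ge1\quad(x\ge x_0),\qquad\frac{xt_N'}{t_N}\le3nN\ \text{ and }\ 0\le\frac{xt_N''}{t_N'}\le3nN\quad(x\ge x_1).\tag{6}$$

*Step 1: low frequencies.* Let $D=nk$. By Bernstein's theorem on analytic functions, some polynomial $S$ of degree at most $D$ approximates $(1+L^2x)^{(\kappa+1)/2}$ on $[0,2x_0]$ with negligible error. Put

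$$P_0=(S^2+\zeta\,t_{2D}^2)/g(0).$$

Then $P_0g-1$ is negligible on $[0,x_0]$, and $P_0g\ge1/2$ on $[x_0,x_1]$.

For $x\ge x_1$, Chebyshev's extremal property gives $|S|\le n^Ct_D$. We also have $t_{2D}\ge t_D^2$ and $t_D\ge\max(e^{c\sqrt n},x/x_0)$. Since $g(0)x_0=4\pi\kappa n^2$, it follows that

$$P_0(x)\ge e^{c\sqrt n}\,x^2/x_0\qquad(x\ge x_1).\tag{7}$$

On the same half-line, $P_0$ equals $\zeta t_{2D}^2/g(0)$ up to a negligible relative error. By (7), $1/P_0(u)$ gives negligible mass to $\{u\ge x_1\}$. This proves the bound for $P_0$.

*Step 2: the levels.* Let $\chi\in[0,1]$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. We apply Lemma 6.1 to $\int_{x_2}^2\chi(\lambda)g(\lambda)\sigma_\lambda\,d\lambda$, whose mass is of order $n^{-2\kappa}$. We replace $(1-\chi(u))g(u)$ by its product with $W$, noting that $\|(1-\chi(u))g(u)\|_A\lesssim L^{-2\kappa}$. After discarding the weights smaller than $\zeta$, we obtain admissible levels $\lambda_i\ge x_2$ such that

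$$\Big\|g(u)\mathbf 1_{u>x_2}-\sum_iw_i\sigma_{\lambda_i}\Big\|_*\lesssim n^{-2\kappa-1}.\tag{8}$$

Put $\delta_i=\lambda_i/x_0-1$. By the quantile condition, the $i$-th level given by Lemma 6.1 has $\delta_i\ge ci/n$. The levels taken from $W$ have $\delta_i\ge3$. Hence $\sum_i\max(1,\delta_i^{-1/2})\le Cn$.

*Step 3: inserting the zeros.* Let $B=\zeta^{-7}$. Choose $N_i=\lceil C\log^3n\,\max(1,\delta_i^{-1/2})\rceil$, so that $t_{N_i}(\lambda_i)\ge B$. Define

$$y_i=\frac{t_{N_i}}{t_{N_i}(\lambda_i)},\qquad Q=P_0\prod_i(1-y_i)^2(1+By_i^2).$$

The degree of $Q$ is $\lesssim n$. On $[0,x_0]$ we have $|y_i|\le1/B$, so $Q/P_0-1$ is negligible.

Let $x\ge x_0$. By (6), $|1-y_i(x)|\ge|x/\lambda_i-1|$. The $i$-th factor of the product is at least $1-4/B$ if $y_i\le1/2$, and at least $B(1-y_i)^2/4$ otherwise. In both cases it is at least $1-4/B$ when $x\notin I_i$. Thus $Q\ge P_0/2$ outside $\bigcup_iI_i$. With Step 1, this gives

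$$\Big\langle\Big|\frac{\mathbf 1\{u\notin\bigcup I_i\}}{Q(u)}-g(u)\mathbf 1_{u\le x_2}\Big|\Big\rangle\le Cn^{-2\kappa-1}.\tag{9}$$

*Step 4: the assumptions of Lemma 6.3.* By (6) and (7),

$$Q_i(\lambda_i)\ge\frac{P_0(\lambda_i)}{2\lambda_i^2}\ge\frac{e^{c\sqrt n}}{2\lambda_i}.$$

As $w_i\ge\zeta$, we get $b_i\le\zeta^4\lambda_i$.

To see that $Q_i$ is nearly constant on $I_i$, first replace $P_0$ by $\zeta t_{2D}^2/g(0)$. The quotient $(y_i(x)-1)/(x-\lambda_i)$ is a value of $y_i'$ on $I_i$, so its relative variation is at most $n^C\zeta^3$ by (6). For every other factor, (6) and the separation of the levels bound the derivative of its logarithm with respect to $\log x$ by $n^C\zeta^{-2}$. The total relative variation is negligible.

We apply Lemma 6.3 with $q_i=1$. By (8) and (9), the polynomial $P=Q+\sum_ib_i^2Q_i$ has the required property.

For the last assertion, carry out the same steps on $\mathbb R^2$, with $u=|\xi|^2$, $L=1$, $x_0=n^2$ and $\chi=1$, taking suprema over $\tau\in\mathbb R^2$. Then $4\pi\widehat\sigma_\lambda(\tau)=J_0(\sqrt\lambda|\tau|)$ exactly, every level is stable by (3), and $W$ is not needed. ∎

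### 6.3 Proof of the lower bounds

We use Wongkew's theorem [22] in the plane. If $P\ne0$ has degree $d$, the points of $B_R$ within distance $\delta\le R$ of $\{P=0\}$ cover an area at most $C(d\delta R+d^2\delta^2)$.

**Lemma 6.5.** *Assume that $\kappa$ is not an integer, and fix $r$. Let $L_j\to\infty$ and $a_j\in\mathcal A_r$, with $\langle1/a_j\rangle=1$ and $\|\rho_{a_j}-\rho_{\kappa,L_j}\|_\infty\le\varepsilon$. There is an integer $d\le4r$ such that*

$$1+d\ge c\,\varepsilon^{-1/(2\kappa+1)}$$

*and, along a subsequence,*

- *$a_j/\langle a_j\rangle$ converges to a trigonometric polynomial that is $O(|\omega|^d)$ at the origin;*
- *$\liminf_jL_j^{2-d}\langle a_j\rangle>0$.*

*If moreover $\langle|1/a_j-f_{L_j}|\rangle\le\varepsilon$, then $1+d\ge c\,\varepsilon^{-1/(2\kappa)}$.*

The lower bounds of Theorem 3.3 follow from $d\le4r$. For the spectral error, note that normalizing $1/a$ at most doubles it.

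**Proof of Lemma 6.5.** *Step 1: the scaling limit.* With $t_i=2\tan(\omega_i/2)$, we can write

$$a_j(\omega)=A_j(t)\,(1+t_1^2/4)^{-r}(1+t_2^2/4)^{-r},$$

where $A_j$ is an even polynomial of degree at most $4r$. Let $\beta_j$ be the largest absolute coefficient of $(2\pi L_j)^2A_j(\xi/L_j)$. Along a subsequence, this polynomial divided by $\beta_j$ converges to an even polynomial $P\ne0$. Let $d$ be its degree. Then

$$(2\pi L_j)^2a_j(\xi/L_j)/\beta_j\to P(\xi)\qquad\text{locally uniformly.}$$

The image of $1/a_j$ under $\xi=L_j\omega$ is a probability measure. We may assume that it converges vaguely to some $\mu$. Since the masses are bounded, $\beta_j$ stays away from zero. After a further extraction, one of two cases occurs.

- If $\beta_j\to\infty$, then $\mu$ is carried by $\{P=0\}$.
- If $\beta_j$ converges, we absorb its limit into $P$. Fatou's lemma shows that $1/P$ is integrable. A zero of a smooth nonnegative function makes its reciprocal non-integrable in the plane. Hence $P>0$ and $\mu=d\xi/P$.

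Some coefficient of degree $d$ of $A_j$ is of order $\beta_jL_j^{d-2}$, and those of degree $i<d$ are $O(\beta_jL_j^{i-2})$. All the coefficients are $O(\langle a_j\rangle)$, because $a_j$ is positive and $r$ is fixed. This proves the two listed assertions.

Let $f(\xi)=(\kappa/\pi)(1+|\xi|^2)^{-\kappa-1}$ and $\varphi\in C_c^\infty(\mathbb R^2)$. We expand $\varphi(L_j\omega)$ in a Fourier series and pass to the limit in the Riemann sums. This gives

$$\Big|\int\varphi\,d\mu-\int\varphi f\Big|\le C\varepsilon\|\widehat\varphi\|_1.\tag{10}$$

*Step 2: $P$ is rarely large.* Put $d'=1+d$. Choose a constant $H$ such that $f\ge2/(HR^\alpha)$ on $B_{2R}$ for all $R\ge1$. Let $S_R=\{P=0\}$ in the first case, and $S_R=\{P\le HR^\alpha\}$ in the second. Outside $S_R$, the density of $\mu$ is at most $1/(HR^\alpha)$.

For $A\ge1$, put $\delta=R/(Ad')$. Let $Z$ be the set of points of $B_R$ at distance more than $\delta$ from $S_R$. We apply (10) to the convolution $\varphi$ of $\mathbf 1_Z$ with a standard mollifier supported in $B_\delta$. This function vanishes on $S_R$, and $\|\widehat\varphi\|_1\le C|Z|^{1/2}/\delta$ by the Cauchy–Schwarz inequality. Thus

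$$\frac{|Z|}{HR^\alpha}\le\frac{C\varepsilon|Z|^{1/2}}\delta,\qquad\text{that is,}\qquad|Z|\le CR^2(A\varepsilon d'R^{2\kappa})^2 .$$

By Wongkew's theorem, the rest of $B_R\setminus S_R$ has area at most $CR^2/A$. Setting $\varepsilon'=\varepsilon d'$ and optimizing in $A$, we get

$$|B_R\setminus S_R|\le CR^2(\varepsilon'R^{2\kappa})^{2/3}\qquad\text{whenever }\varepsilon'R^{2\kappa}\le1.\tag{11}$$

Under the assumption on the spectral error, $\mu-f$ has total variation at most $\varepsilon$. Then $|B_R\setminus S_R|\le\varepsilon HR^\alpha$, and (11) holds with $\varepsilon'=\varepsilon$.

In both situations, it remains to prove that $\varepsilon'd'^{\,2\kappa}\ge c$. If $\mu$ is carried by $\{P=0\}$, this follows from (11) with $R=1$. We now treat the case $\mu=d\xi/P$.

*Step 3: growth along complex lines.* Let $B\ge16$ be a power of four, to be chosen later. Let $R_1$ be the power of two in $[Bd',2Bd')$. Suppose that $\varepsilon'R_1^{2\kappa}\le\vartheta$, where $\vartheta$ is a small constant. Below, $R$ and $R'$ run over $1,2,4,\dots,R_1$.

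For a unit vector $\mathbf e$, put $p(z)=P(z\mathbf e)$ and

$$b(R)=R^{-1}\big|\{x\in[-R,R]:p(x)>HR^\alpha\}\big|.$$

In polar coordinates, the average of $b(R)^2$ over $\mathbf e$ is at most $C|B_R\setminus S_R|/R^2$. By (11), at least half of the directions satisfy $\sum_Rb(R)\le C\vartheta^{1/3}$. Fix one of them.

We show that $|p(z)|\le CR^\alpha$ for complex $z$ with $|z|\le R\le B$. The argument is an elementary substitute for the Green function estimates of [5]. Define

$$m(R)=\sup_{|z|\le R}\log^+\frac{|p(z)|}{HR^\alpha},\qquad V(x)=\log^+\frac{p(x)}{2^\alpha H|x+i|^\alpha}\quad(x\in\mathbb R).$$

On the shell $R/2<|x|\le R$, or on $[-1,1]$ if $R=1$, we have $V\le m(R)$. On that shell, $V$ vanishes outside a set of length $Rb(R)$.

Next, $p\le HR_1^\alpha$ on at least half of $[-R_1,R_1]$. Remez's inequality gives $p(x)\le HR_1^\alpha(C|x|/R_1)^d$ for $|x|>R_1$. There, $V(x)\le d\log(C|x|/R_1)$.

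In the upper half-plane, $\log(|p(z)|/(2^\alpha H|z+i|^\alpha))$ is bounded by the Poisson integral of $V$. The lower half-plane is symmetric. We combine this with the sub-mean value inequality for $\log|p|$ on discs of radius $R$:

$$m(R)\le C+C\int V(x)\min\Big(\frac1R,\frac R{x^2}\Big)dx\le C+C\frac{dR}{R_1}+C\sum_{R'}b(R')\,m(R')\min\Big(\frac{R'}R,\frac R{R'}\Big).$$

Let $m^*=\max_Rm(R)/(1+dR/R_1)$. Since

$$(1+dR'/R_1)\min(R'/R,R/R')\le1+dR/R_1,$$

we obtain $m^*\le C+C\vartheta^{1/3}m^*$. For small $\vartheta$, this gives $m^*\le C$. Hence $m(R)\le C$ for $R\le B$, with a constant that does not depend on $B$.

*Step 4: contradiction.* By Cauchy's estimates at radii $1$ and $B$, the coefficients of $p$ satisfy $|p_j|\le C\min(1,B^{\alpha-j})$. Only even $j$ occur. Since $\kappa$ is not an integer, the distance $\gamma$ from $\alpha$ to the even integers is positive. With $R=\sqrt B$, we deduce that $p(x)\le CR^{\alpha-\gamma}$ for $|x|\le2R$.

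This holds for half of the directions, so

$$\mu(B_{2R}\setminus B_R)\ge cR^{2-\alpha+\gamma}.$$

On the other hand, we may apply (10) to a smooth majorant of this annulus supported in $B_{3R}\setminus B_{R/2}$. This bounds the same mass by $CR^{2-\alpha}+C\varepsilon\le CR^{2-\alpha}$. The two bounds are incompatible when $B$ is a large constant. Therefore $\varepsilon'R_1^{2\kappa}>\vartheta$, as required. ∎

**Proof of Proposition 3.2.** Let $L_j\to\infty$ and $a_j\in\mathcal A_r$, with $\langle1/a_j\rangle=1$ and $\|\rho_{a_j}-\rho_{L_j}\|_\infty\le\varepsilon$. Along a subsequence, $1/a_j$ converges weakly to a probability $\mu$. Writing $\delta_0$ for the point mass at the origin, we have

$$\|\mu-w-(1-w)\delta_0\|_*\le\varepsilon .$$

If $\langle a_j\rangle$ has a bounded subsequence, then, as in Step 1 above, $\mu=1/a$ for some $a>0$. Its Fourier coefficients tend to zero, so $\varepsilon\ge1-w$.

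Otherwise, $\mu$ is carried by the zero set of a nonzero trigonometric polynomial of radius $r$. In the variables $t_i$, this set is algebraic of degree at most $4r$. By Wongkew's theorem, with $\delta=c/r$, the points of $B_1$ at distance more than $\delta$ from it form a set $Z$ of area at least $c$. Mollifying $\mathbf 1_Z$ gives $\varphi\ge0$ with $\int\varphi\,d\mu=0$, $\langle\varphi\rangle\ge c$ and $\|\varphi\|_A\le Cr$. Hence $cw\le C\varepsilon r$.

On $\mathbb Z$, the zero set in the second case is finite. Then $\widehat\mu$ returns arbitrarily close to one at nonzero lags, and $\varepsilon\ge w$. ∎

### 6.4 Proof of Theorem 4.1 and Corollary 4.2

For $L\ge1$, the formula for $f_L$ shows that $\sigma^2$ is of order $L^{-2\kappa}$ and that $a_L^*$ is of order $(L^{-1}+|\omega|)^\alpha$ on $\mathbb T$. As $L\to\infty$, $a_L^*$ converges to a function $a^*$ proportional to $1/\sum_j|\omega+2\pi j|^{-\alpha}$. This limit has mean one and satisfies the assumption of (J) with $L=\infty$.

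**Proof of Theorem 4.1(i).** By the last assertion of Lemma 6.4, there is a polynomial $P$, positive on $[0,\infty)$, of degree

$$\alpha\le D\le C(\log(1/\varepsilon))^C\varepsilon^{-1/(2\kappa+1)},$$

such that the normalized Fourier transform of $1/P(|\xi|^2)$ is within $\varepsilon/2$ of the Matérn correlation of range one on $\mathbb R^2$.

Let $M=\lceil\max(\log D,\alpha)\rceil$ and $J=\lceil C\eta^{-1/(\alpha+2)}\rceil$. Define

$$K(\omega)=\prod_{i=1}^2\Big(\frac{\sin(J\omega_i/2)}{J\sin(\omega_i/2)}\Big)^{2M}.$$

We have $0\le K<1$ off the origin. At the origin, $1-K\sim\gamma|\omega|^2$ with $\gamma=M(J^2-1)/12$. Moreover,

$$1-K\le C(MJ|\omega|)^2,\qquad1-(1-K)^D\le\min(1,DK)\le C(1+J|\omega|)^{-2\alpha}.\tag{12}$$

By (J), there is a positive even trigonometric polynomial $b$ of radius $MJ$ with $|b-a^*|\le C(MJ)^{-\alpha}$. Put

$$a_L=b\cdot P\big(L^2(1-K)/\gamma\big).$$

Its radius is at most $CDMJ$, which is of the announced order. We now let $L\to\infty$, all the other quantities being fixed.

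In the variable $\xi=L\omega$, the function $1/a_L$ converges in $L^1(\mathbb R^2)$ to $1/(b(0)P(|\xi|^2))$, by dominated convergence. The correlation error is thus at most $\varepsilon$ for large $L$.

After division by a constant, $a_L$ converges to $\tilde a=b(1-K)^D$ and is $O((L^{-2}+|\omega|^2)^D)$. By dominated convergence, $\ell(a_L)$ tends to the expression (1) evaluated at $\tilde a$ and $a^*$. From (12) and $\alpha>2$,

$$\Big\langle\frac{(\tilde a-a^*)^2}{a^*}\Big\rangle\le\frac C{(MJ)^{2\alpha}}\Big\langle\frac{\min(1,MJ|\omega|)^{2\alpha}}{|\omega|^\alpha}\Big\rangle+C\Big\langle\frac{|\omega|^\alpha}{(1+J|\omega|)^{4\alpha}}\Big\rangle\le\frac C{J^{\alpha+2}}.$$

Call the left-hand side $x$. Then $\langle\tilde a\rangle\ge1-\sqrt x$, and the limit of $\ell(a_L)$ is at most $x/(1-\sqrt x)^2$. This is at most $\eta/2$ by the choice of $J$. ∎

**Proof of Theorem 4.1(ii).** We apply Lemma 6.5. If $\varepsilon_0$ is small, then $d\ge c\varepsilon^{-1/(2\kappa+1)}$ exceeds any prescribed constant. The limit $\bar a$ of $a_j/\langle a_j\rangle$ vanishes to order $d$ at the origin. By (1) and Fatou's lemma, $\langle(\bar a-a^*)^2/a^*\rangle\le\eta$.

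It suffices to prove that $\eta\ge c(d/r)^{\alpha+2}$, so we may assume that $\eta\le(d/r)^{\alpha+2}$. As for Lorentz's incomplete polynomials [10], a zero of high order will force $\bar a$ to be small on a whole disc.

View $\bar a$ and $a^*$ as periodic functions on $\mathbb R^2$. Then $\bar a=\bar a*\phi_r$, where $\phi_r=r^2\phi(r\,\cdot)$ and $\phi$ is a Schwartz function whose Fourier transform equals one on $B_1$. We have

$$a^**|\phi_r|\le Cr^{-\alpha}(1+r|\omega|)^\alpha,\qquad\frac{(\bar a-a^*)^2}{a^*}*|\phi_r|\le Cr^2\eta .$$

The Cauchy–Schwarz inequality gives $|\bar a(\omega)|\le C(d/r)^\alpha(1+r|\omega|)^\alpha$.

For a unit vector $\mathbf e$, the function $z\mapsto\bar a(z\mathbf e)$ is an exponential sum with frequencies in $[-r,r]$. We apply the maximum principle to the bounded function $e^{irz}\bar a(z\mathbf e)/(rz+i)^\alpha$ in the upper half-plane, and use symmetry in the lower one. This yields

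$$|\bar a(z\mathbf e)|\le C(d/r)^\alpha d^\alpha e^d\qquad\text{for }|z|=d/r .$$

By Schwarz's lemma,

$$|\bar a(\omega)|\le C(d/r)^\alpha d^\alpha e^{-d}\qquad\text{for }|\omega|\le s:=e^{-2}d/r .$$

Note that $s<1$, because $d\le4r$. Since $d$ is large, $\bar a\le a^*/2$ on the annulus $s/2\le|\omega|\le s$. Integrating over this annulus gives $\eta\ge cs^{\alpha+2}$. ∎

**Proof of Corollary 4.2.** (i) If $r$ is bounded by a constant depending on $\kappa$, the claim follows from Theorem 3.3. For larger $r$, Theorem 4.1(i) with $\varepsilon=\varepsilon_0$ gives $\inf_{\mathcal A_r}\ell\le Cr^{-2\kappa-4}$ for all large $L$. Suppose that the correlation error of $a_L$ is at most some $\varepsilon\le\varepsilon_0$ along a sequence $L\to\infty$. Theorem 4.1(ii) with $\eta=2Cr^{-2\kappa-4}$ gives $r\ge c\varepsilon^{-1/(2\kappa+1)}r$, and so $\varepsilon\ge c$.

(ii) Normalize $a_L$ so that $\langle1/a_L\rangle=1$. If $\varepsilon_1$ is small, Lemma 6.5 shows that every sequence of ranges tending to infinity has a subsequence along which $1/\langle a_L\rangle=O(L^{2-d})$, with $d>\alpha$. Since $\sigma^2$ is of order $L^{2-\alpha}$, the ratio of the two variances tends to zero. ∎
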